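# Reset Unknown Input Observers for Linear Systems: Minimax Error and Order of Improvement over All Linear Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares Reset Unknown Input Observers (R-UIOs) with all linear estimators and with all causal estimators. The plant is linear and time invariant. On every unit interval, the unknown input is bounded by 1 in $L_p$, the noise is bounded by $\varepsilon$ in $L_r$, and the error is measured in $L_q$. An R-UIO has a linear flow, one constant reset matrix, one quadratic reset condition on its own state, and a prescribed initial state.

Two results are proved. First, suppose that the plant is detectable and is stabilizable from the unknown input, and that $q<\infty$ or $p,r>1$. Then R-UIOs and arbitrary causal estimators have the same infimal worst-case error at every positive noise level. Second, for strongly detectable plants and $(p,q)\ne(1,\infty)$, the optimal linear and reset errors are determined up to constants as $\varepsilon\to0$, and both rates are attained with bounded order. Their ratio is unbounded exactly when $r<q<p$, or when $p<q<r$ and the observer matching condition fails. The constructions assume exact implementation.

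## 1 Introduction

A linear observer that is decoupled from an unknown input exists exactly when the plant is strongly detectable and satisfies the matching condition [2]. Without matching, outputs must be differentiated, for instance by a sliding mode differentiator placed after a Luenberger observer [3, 4]. For bounded inputs and bounded noise, the attainable accuracy is well understood. Tuned linear observers reach the optimal order [5], and optimal causal differentiators of every order were recently constructed in [6].

Reset control is motivated by the limitations of linear design, and there are specifications that a reset controller meets and no linear controller can meet [7]. The same motivation has led to reset observers. Optimized reset adaptive observers are designed in [8], and resets enforce a bound on the residual in [9]. Hosseini, Khayatian, Karimaghaee, Fiacchini and Davó [1] introduced the R-UIO. They gave stability conditions and showed by simulation that its $L_2$ error is smaller than that of an LQR-tuned linear UIO. Comparisons with a particular design leave two questions open. When can resets outperform *every* linear observer? How far is the reset structure from the best possible estimator?

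Linear estimators are known to be optimal in the $H_\infty$ and peak-to-peak problems [10, 11]. With mixed norms they need not be. Noncausal differentiation of a scalar function in three different norms is the subject of Stechkin's problem and of Kolmogorov-type inequalities [12, 13], and the exponents below follow the scaling of that theory. The suboptimality of linear smoothers is also classical in statistics [14]. The causal restart algorithm of [15] outperforms linear forecasters under stochastic noise, using wavelet transforms of stored data. These results do not say what a finite-dimensional linear reset system can achieve.

In this paper, both questions are answered for worst-case errors in Lebesgue norms.

- For detectable plants that are stabilizable from the unknown input, R-UIOs approach the minimax error of all causal estimators, with no loss of a constant factor. This needs $q<\infty$ or $p,r>1$ (Theorem 2).
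- For strongly detectable plants and $(p,q)\neq(1,\infty)$, the best linear error is of order $\varepsilon^\beta$ and the best reset error is of order $\varepsilon^\alpha$, with explicit exponents. The order of the R-UIO does not grow as $\varepsilon\to0$ (Theorems 1 and 3).
- Under the latter assumptions, the cases in which resetting gains an unbounded factor are characterized (Theorem 4).

Section 2 states the problem and finds the limits of linear observers. Section 3 constructs and analyzes the R-UIO. Section 4 applies the results to the plant of [1], and Section 5 concludes.

## 2 Conventional UIO (C-UIO)

The plant is

$$
\dot x=Ax+Bu+Dv,\qquad y=Cx+w, \tag{1}
$$

with state $x\in\mathbb R^n$, known input $u$, unknown input $v\in\mathbb R^m$, $m\ge1$, and noise $w$. Signals are extended by zero to negative times. To allow persistent disturbances, set

$$
\|\varphi\|_s=\sup_t\|\varphi\|_{L_s[t,t+1]} .
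$$

These norms are nondecreasing in $s$. Fix $p,q,r\in[1,\infty]$ and $\varepsilon>0$. The pair $(v,w)$ is *admissible* if $\|v\|_p\le1$ and $\|w\|_r\le\varepsilon$.

An *estimator* is a causal map from locally integrable $(u,y)$ to locally integrable $\hat x$. Its *cost* is the supremum of $\|\hat x-x\|_q$ over all $u$ and all admissible $(v,w)$, with $x(0)=0$. Let $J^{\rm all}(\varepsilon)$ be the infimal cost over all estimators. Let $J^{\rm lin}(\varepsilon)$ be the infimum over linear estimators, which may be time varying and infinite dimensional. For arbitrary $x(0)$, the *asymptotic error* is $\limsup_{t\to\infty}\|\hat x-x\|_{L_q[t,t+1]}$.

**Assumption 1** (strong detectability). For all $s$ with $\operatorname{Re}s\ge0$,

$$
\operatorname{rank}\begin{bmatrix}sI-A&-D\\ C&0\end{bmatrix}=n+m .
$$

By Morse's theorem [16], there are matrices $K_0,F_0$ and bases of the state, input and output spaces in which $(A-K_0C+DF_0,D,C)$ splits into four decoupled blocks:

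1. a block with neither inputs nor outputs;
2. an observable block without inputs;
3. a controllable block without outputs;
4. chains of integrators, each with one input and one output.

Under Assumption 1, the first block is Hurwitz, the third is absent, and there are $m$ chains. Denote their lengths by $\nu=\nu_1\ge\dots\ge\nu_m$. The matching condition $\operatorname{rank}CD=m$ is equivalent to $\nu=1$.

Write $a_+=\max\{a,0\}$ and define

$$
a=\frac1p-\frac1q,\qquad b=\frac1r-\frac1q,
$$

$$
\alpha=\min\Big\{\frac1\nu,\ \frac{1-a}{\nu-a+b}\Big\},\qquad
\beta=\frac{1-a_+}{\nu-a_++b_+}. \tag{2}
$$

These exponents are used only when $(p,q)\ne(1,\infty)$, that is, $a<1$. A fraction with zero denominator is read as $+\infty$. Unless stated otherwise, $c$ denotes positive constants that depend only on the plant and on $p,q,r$, and $\asymp$ means equality up to such constants.

All designs start from a base observer

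$$
\dot z=Az+Bu+K\tilde y,\qquad \tilde y=y-Cz,\qquad z(0)=0,
$$

with $A_K=A-KC$ Hurwitz. Its error $\xi=x-z$ obeys

$$
\dot\xi=A_K\xi+Dv-Kw,\qquad \tilde y=C\xi+w. \tag{3}
$$

Suppose that $0<h\le1$ and that a causal kernel satisfies $|k(t)|\le ch^{-1}e^{-t/(ch)}$. Young's inequality, applied to each unit piece of $k$, gives

$$
\|k*\varphi\|_{s'}\le c\,h^{-(1/s-1/s')_+}\|\varphi\|_s,\qquad s,s'\in[1,\infty]. \tag{4}
$$

**Lemma 1.** Under Assumption 1, $K$ can be chosen so that $A_K$ is Hurwitz and the following statements hold.

(i) There are vectors $T_{ij}$ and linear combinations $y_1,\dots,y_m$ of the entries of $\tilde y$ such that, for $x(0)=0$ and admissible $(v,w)$,

$$
y_i=f_i+w_i,\qquad x=z+\sum_{i=1}^m\sum_{j<\nu_i}T_{ij}f_i^{(j)}+\xi_w. \tag{5}
$$

Here $f_i^{(j)}(0)=0$ for $j<\nu_i$, $\|f_i^{(j)}\|_p\le c$ for $j\le\nu_i$, and $\|w_i\|_r+\|\xi_w\|_\infty\le c\varepsilon$.

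(ii) For every small $h>0$, the plant with $u=0$ has a smooth trajectory $(x_h,v_h)$ supported in $(0,h)$ such that

$$
|Cx_h|\le c,\qquad |v_h|\le ch^{-\nu},\qquad \|x_h\|_q\ge c^{-1}h^{1-\nu+1/q}.
$$

*Proof.* (i) Work in Morse's bases. Add to $K_0$ an injection that stabilizes the second block. In each chain, also inject its own output with gains $k_j\ell^{j+1}$, where the $k_j$ are the coefficients of a monic Hurwitz polynomial. The transfer matrix from the input of a chain to its state then has $H_\infty$ norm $O(1/\ell)$.

Removing the feedback $F_0$ only adds linear terms to the last equation of each chain. By block triangularity and the small gain theorem, $A_K$ is Hurwitz for large $\ell$.

Split $\xi=\xi_v+\xi_w$ into the responses of (3) to $v$ and $w$. The part $\xi_v$ stays in the fourth block. Let $f_i$ be its output in chain $i$, and let $y_i$ be the corresponding coordinate of $\tilde y$. The chain equations show that the derivatives $f_i^{(j)}$, $j<\nu_i$, are linear coordinates on this block. They also show that $f_i^{(\nu_i)}$ equals the $i$th input plus a linear function of $\xi_v$. This gives (5), and the bounds follow from (4).

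(ii) By the last observation, any smooth $f_1$, with all other $f_i$ zero, defines a solution of (3) with $w=0$. Hence $\Xi(s)=\sum_jT_{1j}s^j$ satisfies $(sI-A_K)\Xi=DU$ for a polynomial vector $U$ of degree at most $\nu$. Moreover, $\deg\Xi=\nu-1$ and $C\Xi$ is constant. Put

$$
\chi(s)=\det(sI-A),\qquad X=\chi\,[\Xi+(sI-A)^{-1}KC\Xi].
$$

Then $X$ is polynomial, $(sI-A)X=D\chi U$, $\deg X=n+\nu-1$ and $\deg CX\le n$. Fix a nonzero smooth $\phi$ supported in $(0,1)$. Applying $h^nX(d/dt)$ and $h^n(\chi U)(d/dt)$ to $\phi(t/h)$ gives $x_h$ and $v_h$. For small $h$, the leading coefficient of $X$ gives the lower bound. ∎

**Theorem 1.** Let Assumption 1 hold and let $(p,q)\ne(1,\infty)$. For all small $\varepsilon$,

$$
J^{\rm all}(\varepsilon)\ge c^{-1}\varepsilon^\alpha,\qquad J^{\rm lin}(\varepsilon)\asymp\varepsilon^\beta .
$$

The linear rate is attained by time-invariant observers of order at most $2n$.

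*Proof.* *Lower bound for all estimators.* Suppose that a trajectory from rest, with $u=0$, has $\|v\|_p\le1$ and $\|Cx\|_r\le\varepsilon$. Both $x$ and $-x$ are compatible with $y=0$, so $J^{\rm all}\ge\|x\|_q$.

Take $\lfloor1/h\rfloor$ adjacent translates of $c^{-1}h^\nu x_h$, with $h^\nu=\varepsilon$. This gives $J^{\rm all}\ge c^{-1}\varepsilon^{1/\nu}$. If $\nu-a+b>0$, also take the single trajectory $c^{-1}h^{\nu-1/p}x_h$, with $h^{\nu-a+b}=\varepsilon$. This gives $J^{\rm all}\ge c^{-1}h^{1-a}$.

*Lower bound for linear estimators.* Let $\Lambda$ be a linear estimator of finite cost $J$, restricted to $u=0$. Let $1/h$ be an integer, and let $x_i$ be the translate of $x_h$ to the $i$th cell of length $h$ in $[0,1]$. Choose $\lambda_i$ supported in that cell, with unit norm in the conjugate space $L_{q'}$ and with $\int\lambda_i^Tx_i\ge\frac12\|x_i\|_q$.

Suppose that functions $\varphi_i$ satisfy $\|\sum\theta_i\varphi_i\|_q\le\Gamma h^{1/s}|\theta|_{\ell_s}$ for every vector $\theta$. Then

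$$
\Big|h\sum_i\int\lambda_i^T\varphi_i\Big|\le\Gamma\min\{h^{1/s},h^{1/q}\}. \tag{6}
$$

The first bound follows by taking unit vectors $\theta$. For the second, average $\int(\sum\theta_i\lambda_i)^T(\sum\theta_j\varphi_j)$ over all sign vectors. The off-diagonal terms cancel, and each integral has modulus at most $h^{-1/q'}\Gamma$.

By linearity and the definition of the cost, (6) applies in two cases:

- $\varphi_i=\Lambda Cx_i$, with $s=r$ and $\Gamma=cJ/\varepsilon$ (take $v=0$);
- $\varphi_i=x_i-\Lambda Cx_i$, with $s=p$ and $\Gamma=cJh^{-\nu}$ (take $w=0$).

Adding the two inequalities and dividing by $h^{1/q}$ yields

$$
h^{1-\nu}\le cJ\big(\varepsilon^{-1}h^{b_+}+h^{a_+-\nu}\big).
$$

The choice $h^{\nu-a_++b_+}\asymp\varepsilon$ gives $J\ge c^{-1}\varepsilon^\beta$.

*Upper bound.* Apply to $y_i$ the high-gain observer

$$
\dot\zeta_j=\zeta_{j+1}+k_jh^{-j-1}(y_i-\zeta_0),\qquad 0\le j<\nu_i,\qquad \zeta_{\nu_i}=0,
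$$

with Hurwitz coefficients $k_j$ and zero initial state. The scaled errors $h^j(\zeta_j-f_i^{(j)})$ form a stable system with time scale $h$, driven by $w_i$ and $h^{\nu_i}f_i^{(\nu_i)}$. By (4),

$$
\|\zeta_j-f_i^{(j)}\|_q\le ch^{-j}\big(\varepsilon h^{-b_+}+h^{\nu_i-a_+}\big).
$$

For $h^{\nu_i-a_++b_+}=\varepsilon$, this is at most $c\varepsilon^\beta$. Substitute these estimates in (5) and use $\beta\le1$. ∎

**Remark 1.** The partial state measurement design of [1] computes its reset instants from vertex trajectories, which do not depend on $y$. With zero initial state it is therefore a linear time-varying estimator, and the lower bound $\varepsilon^\beta$ applies to it. A better exponent requires reset instants that depend on the data.

## 3 Reset UIO (R-UIO)

Here an R-UIO is a system

$$
\begin{cases}
\dot Z=NZ+Gu+Ly&\text{if } Z^TFZ>0,\\
Z^+=HZ&\text{if } Z^TFZ\le0,
\end{cases}
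\qquad \hat x=EZ,\qquad Z(0)=Z_0, \tag{7}
$$

with constant matrices and a prescribed $Z_0$. As in [1], there is one reset map and one quadratic sector. The sector involves only the observer state, and the order may exceed $n$. The observer is required to be *well posed*: along each solution, every reset lands in $\{Z^TFZ>0\}$, and bounded time intervals contain finitely many resets. Let $J^{\rm res}(\varepsilon)$ be the infimal cost of such observers.

### 3.1 Design of the reset law

A *program* is a recursion $\zeta^{k+1}=\Gamma(\zeta^k,s_k)$, with $\zeta^0$ given, in which $\Gamma$ is evaluated by a finite list of instructions. Each instruction applies an affine map, $\exp$, $\log$, or the step function $\mathbf 1_{d>0}$ to numbers already available.

Fix $R>0$. The program is *bounded* if, uniformly over all sample sequences $s_k$ with entries in $[-R,R]$, all computed numbers are bounded and the arguments of $\log$ are bounded below by a positive constant. Products of bounded numbers are available, since for large $\Omega$

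$$
dd'=\exp\big(\log(d+\Omega)+\log(d'+\Omega)\big)-\Omega(d+d')-\Omega^2 .
$$

Hence so are polynomials, maxima, case distinctions, and real powers of positive numbers bounded away from zero.

That hybrid systems can compute is well known [17], and placing the modes of a switched system in separate blocks is also a known device (see, e.g., [18]). The next lemma shows that the restricted structure (7) is enough.

**Lemma 2.** Let $\psi$ be a linear function of the state of an LTI filter driven by $(u,y)$. Let a bounded program and a period $\Delta>0$ be given. There is a well-posed system (7) that contains the filter and runs the program in the following sense.

- During $[k\Delta,(k+1)\Delta)$, a fixed linear function of $Z$ equals $\zeta^k$.
- Each entry of $s_k$ is the corresponding entry of $\psi$ at some instant of that interval, saturated at $\pm R$.

The order and the number of resets per period depend only on the dimensions and on the number of instructions.

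*Proof.* First build a cyclic sequence of stages acting on a register vector. The register contains the constant 1, a clock, $\zeta^k$, a slot for each intermediate number, and two working entries $\phi,\sigma$. In each stage, only the clock and the working entries flow. The stage ends when its guard reaches zero. An affine jump then stores the result, performs any affine instructions, and initializes the next stage.

For an argument $d$, use the following stages.

| Operation | Initial $(\phi,\sigma)$ | $(\dot\phi,\dot\sigma)$ | Guard | Result |
|---|---|---|---|---|
| $\log d$ | $(1/\Omega,-\log\Omega)$ | $(\gamma\phi,\gamma)$ | $d-\phi$ | $\sigma$ |
| $\exp d$ | $(1/\Omega,-\log\Omega)$ | $(\gamma\phi,\gamma)$ | $d-\sigma$ | $\phi$ |
| $\mathbf 1_{d>0}$ | $(0,0)$ | $(\gamma,2\gamma\phi)$ | $(\sigma-2\phi+1+d)(2-\phi)$ | $\dfrac{\sigma-2\phi+1+d}{1+d}$ |
| sample $\psi_i$ | $(0,0)$ | $(\gamma,2\gamma\phi)$ | $(1-\phi)(1-2\phi)+(\phi-\sigma)\psi_i/R$ | $R\Big(2-\dfrac1{\max\{\phi,1/3\}}\Big)$ |

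In the first two rows, $\phi=e^\sigma$, so the results are correct for large $\Omega$. In the last two rows, $\sigma=\phi^2$.

In the third row, scale $d$ beforehand so that $|d|\le1/4$. If $d\le0$, the stage ends when $(\phi-1)^2+d=0$, and the result is 0. If $d>0$, it ends at $\phi=2$, and the result is 1.

In the fourth row, the guard equals $(1-\phi)(1-2\phi+\phi\psi_i/R)$, and $\psi_i$ is continuous. At the first zero, either $\psi_i=R(2-1/\phi)$ with $0<\phi\le1$, or $\phi=1$ and $\psi_i\ge R$. The result is the saturated value in both cases.

The expressions for the results in the last two rows are evaluated by a fixed number of further stages from earlier rows. Every guard starts positive, and every stage lasts $O(1/\gamma)$. Choose $\gamma$ so that the total duration is less than $\Delta$. A final stage waits until the clock reaches $\Delta$. Its jump clears the clock and replaces $\zeta^k$ by $\zeta^{k+1}$.

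Since the register contains the constant 1, stage $i$ has a linear flow $N_i$ and a linear jump $H_i$. Its guard is a quadratic form $Q_i$ in the register and $\psi$, and it vanishes when the register is zero. Let $Z$ consist of the filter state, which is never reset, and one copy $Z_i$ of the register for each stage. With cyclic indices, set

$$
\dot Z_i=N_iZ_i,\qquad Z_{i+1}^+=H_iZ_i,\qquad Z^TFZ=\sum_iQ_i(Z_i,\psi).
$$

Initialize the first copy as above and all others at zero. Exactly one copy is nonzero at any time, and $Z^TFZ$ is its guard. The system therefore executes the stages in order, and $\zeta^k$ is read from $\sum_iZ_i$. ∎

The filter will consist of the base observer followed by a smoother $S$ with transfer function $(1+s/\lambda)^{-2}$, $\lambda\ge1$. Its kernel is a probability density, so $S$ increases none of the norms $\|\cdot\|_s$. For fixed $\lambda$, it maps sets bounded in $\|\cdot\|_1$ to uniformly bounded and uniformly Lipschitz sets. If $\varphi$ is absolutely continuous and $\varphi(0)=0$, then $\varphi-S\varphi$ is the convolution of $\dot\varphi$ with $(1+\lambda t)e^{-\lambda t}$. Hence (4) gives

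$$
\|S\varphi-\varphi\|_q\le c\lambda^{-1+(1/s-1/q)_+}\|\dot\varphi\|_s. \tag{8}
$$

### 3.2 R-UIO with unrestricted order

The next result needs neither the matching condition nor Assumption 1.

**Theorem 2.** Let $(C,A)$ be detectable and $(A,D)$ stabilizable. Suppose that $q<\infty$ or $\min\{p,r\}>1$. Then

$$
J^{\rm res}(\varepsilon)=J^{\rm all}(\varepsilon)\qquad\text{for every }\varepsilon>0 .
$$

More precisely, for each $J'>J^{\rm all}(\varepsilon)$ there is an R-UIO whose cost is at most $J'$. Its asymptotic error is at most $J'$ for every $x(0)$ and every admissible $(v,w)$.

*Proof.* Constants in this proof may depend on $\varepsilon$. Let $\mathcal B$ be the set of pairs $(\tilde y,\xi)$ generated by (3) from rest with admissible inputs. Take any estimator of finite cost $J$; the base observer is one example. For $u=0$, both $z$ and $y$ are causal functions of $\tilde y$. Thus $\hat x-z$ defines a causal map $\Lambda$ with $\|\Lambda\tilde y-\xi\|_q\le J$ on $\mathcal B$. Fix $\eta>0$.

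*Step 1: a margin.* Choose $F_1$ with $A+DF_1$ Hurwitz. For a bounded signal $d$, solve

$$
\dot\xi_d=(A+DF_1)\xi_d-Kd,\qquad \xi_d(0)=0 .
$$

The inputs $v=F_1\xi_d$ and $w=d-C\xi_d$ generate $(d,\xi_d)$ in (3), and they are bounded by $c\|d\|_\infty$. Suppose that $\|d\|_\infty\le\eta'$, and put $\theta=1+c\eta'$. Then $(\tilde y+d,\xi+\xi_d)\in\theta\mathcal B$ whenever $(\tilde y,\xi)\in\mathcal B$.

Define $\Lambda'=\theta\Lambda(\cdot/\theta)$. For small $\eta'$,

$$
\|\Lambda'y'-\xi'\|_q\le J+\eta \tag{9}
$$

for every pair $(y',\xi')$ within uniform distance $\eta'$ of an element of $\mathcal B$.

*Step 2: finitely many sample values.* The pair $(\psi,\bar\xi)=(S\tilde y,S\xi)$ belongs to $\mathcal B$. We have $\|\dot\xi\|_{\min\{p,r\}}\le c$ and $a,b<1$. By (8), $\lambda$ can be fixed so that $\|\bar\xi-\xi\|_q\le\eta$.

Let $R-1$ bound $\psi$, $\bar\xi$ and their Lipschitz constants. Take samples as in Lemma 2, with $1/\Delta$ an integer, and round them to a finite grid containing zero. Let $\psi^\#$ equal the $k$th rounded sample on $[k\Delta,(k+1)\Delta)$. For small $\Delta$ and a fine grid, $\|\psi^\#-\psi\|_\infty\le\eta'/3$.

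*Step 3: finite memory.* Let $T$ be a large integer. For $i\ge0$, let $\chi_i$ be 0 before $(i-2)T$, 1 after $(i-1)T$, and affine in between. Multiplying (3) by $\chi_i$ introduces only the extra term $\dot\chi_i\bar\xi$. Therefore $(\chi_i\psi,\chi_i\bar\xi)$ is within $cR/T\le\eta'/3$ of the pair generated by $(\chi_iSv,\chi_iSw)$, and these inputs are admissible.

Let $\xi_i$ be the result of applying $\Lambda'$ to $\chi_i\psi^\#$, with the time origin moved to $(i-2)T$. By (9), $\|\xi_i-\chi_i\bar\xi\|_q\le J+\eta$. Put

$$
\pi_i(t)=(1-|t/T-i|)_+,\qquad \hat\xi=\sum_{i\ge0}\pi_i\xi_i .
$$

The $\pi_i$ sum to 1 for $t\ge0$, and $\chi_i=1$ on the support of $\pi_i$. On a unit interval, their maxima sum to at most $1+3/T$. Hence

$$
\|\hat\xi-\bar\xi\|_q\le(1+3/T)(J+\eta).
$$

*Step 4: implementation.* Average $\hat\xi$ over each sampling cell, and add this average to $z$ during the next cell to obtain $\hat x$. Cell averaging does not increase $\|\cdot\|_q$. Indeed, Jensen's inequality applies on windows aligned with the cells, and such windows determine the norm of a staircase function. Averaging and delaying change $\bar\xi$ by at most $2R\Delta$. The cost is therefore at most

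$$
(1+3/T)(J+\eta)+2R\Delta+\eta, \tag{10}
$$

which can be made arbitrarily close to $J$.

By causality, the $k$th average depends only on $k$ modulo $T/\Delta$ and on the last $3T/\Delta$ rounded samples. A function on a finite set is the restriction of a polynomial, and rounding is a finite combination of step functions. Thus the estimator is given by a bounded program, and Lemma 2 applies.

A nonzero $x(0)$ adds exponentially decaying terms to $\psi$ and $\xi$. For large $i$, the unused margin $\eta'/3$ absorbs the term in $\psi$. So (10) also bounds the asymptotic error. ∎

### 3.3 R-UIO with fixed order

Theorem 2 gives neither the value of the error nor a bound on the order. Both are now obtained, up to constants, from two explicit programs.

The first program is for bounded noise. It combines differentiation by interpolation [21] with resets at a residual threshold, as in [9]. The bound below is of the type obtained by local bandwidth selection [22], but only $\nu$ samples are stored.

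**Interpolating reset law.** Store $\nu$ past indices and their samples, and let $P$ be their interpolating polynomial of degree less than $\nu$. At index $k$, make an *update* if $|s_k-P(k)|>M\delta$, or if $n_1$ indices have elapsed since the last update. An update replaces the oldest stored pair by $(k,s_k)$.

**Lemma 3.** Let $\nu\ge2$. There are $M,n_0,c$, depending only on $\nu$, with the following property. Let $\bar n$ be an integer with $n_0\le\bar n<n_1$. Suppose that $|s_i-\Pi(i)|\le\delta$ for $k-\bar n\le i\le k$, where $\Pi$ is a polynomial of degree less than $\nu$. Then, whatever the earlier samples were, the polynomial held after index $k$ satisfies

$$
|(P-\Pi)^{(j)}(k)|\le c\,\delta\,\bar n^{-j},\qquad 0\le j<\nu .
$$

*Proof.* Subtracting $\Pi$ from all data and scaling, assume that $\Pi=0$ and $\delta=1$. Take $M\ge4$. Lagrange's formula on nodes spaced $\lfloor\tau/\nu\rfloor$ apart gives the following fact.

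(F) Suppose that a polynomial of degree less than $\nu$ is bounded by $\Omega$ at $\tau\ge\nu$ consecutive integers. Within distance $\ell\tau$ of them, its $j$th derivative is bounded by $c(\nu,\ell)\Omega\tau^{-j}$.

Let $t_0=k-\bar n$, and let $t_1<\dots<t_I$ be the updates in $(t_0,k]$. Put $\tau_l=t_l-t_{l-1}$, and let $P_l$ be the polynomial held after index $t_l$. Then $|P_l|\le M+1$ at the integers of $[t_l,t_{l+1})$, where $t_{I+1}=k+1$. Since $\bar n<n_1$, the updates $t_2,\dots,t_I$ are caused by the threshold. Therefore

$$
|P_l(t_l)|\le1,\qquad |P_l(t_{l+1})|\ge M-1,\qquad 1\le l<I. \tag{11}
$$

*Step 1: if $\tau_l\ge\nu$, then $|P_l|\le cM$ on $[t_{l-1},t_l]$, with $c$ independent of $M$.* By (F), this holds for $P_{l-1}$. The difference $P_l-P_{l-1}$ vanishes at the $\nu-1$ retained nodes, none of which exceeds $t_{l-1}$. Its modulus is thus nondecreasing on the interval. At $t_l$ it is at most $1+|P_{l-1}(t_l)|\le cM$.

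*Step 2: $\tau_{l+1}\ge\vartheta\tau_l$ for $1\le l<I$, with $\vartheta\in(0,1/\nu]$ independent of $M$.* Only the case $\tau_l\ge\nu$, $\tau_{l+1}\le\tau_l$ needs proof. Step 1 and (F) give $|P_l'|\le cM/\tau_l$ on $[t_l,t_{l+1}]$. By (11), $M/2\le cM\tau_{l+1}/\tau_l$.

*Step 3: for large $M$, $\tau_{l+\nu-1}\ge2\tau_l$ whenever $l\ge2$ and $l+\nu-1\le I$.* The nodes of $P_{l+\nu-2}$ are $t_{l-1},\dots,t_{l+\nu-2}$, and its values there are bounded by 1. By Step 2, their mutual distances are at least $\vartheta^\nu\tau_l$. Their distances from $t_{l+\nu-1}$ are at most $\nu\vartheta^{-\nu}\tau_{l+\nu-1}$. Lagrange's formula and (11) give

$$
M-1\le\nu\big(\nu\vartheta^{-2\nu}\tau_{l+\nu-1}/\tau_l\big)^{\nu-1}.
$$

It suffices to fix $M=1+\nu(2\nu\vartheta^{-2\nu})^{\nu-1}$.

If $I\ge1$, Steps 2 and 3 and a geometric sum give $t_I-t_0\le c\tau_I$. So either $k-t_I\ge\bar n/2$, which includes the case $I=0$, or $\tau_I\ge\bar n/c$. Take $n_0$ large, and use Step 1 in the second case. In both cases, $P_I$ is bounded by $cM$ at $\tau\ge\bar n/c\ge\nu$ consecutive integers of $[t_0,k]$. Fact (F) completes the proof. ∎

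The second program, for $r<\infty$, is a sampled homogeneous differentiator. Its weights are determined by the norms of the noise and the input:

$$
\kappa=\frac1\nu\Big(\frac1p-\frac1r\Big)<1,\qquad \rho_j=\frac1r+j\kappa,\qquad 0\le j\le\nu .
$$

Thus $0<\rho_j\le1$ for $j<\nu$, and $\rho_\nu=1/p$. Write $\lceil d\rfloor^\gamma=|d|^\gamma\operatorname{sgn}d$, with $\lceil0\rfloor^0=[-1,1]$. The next lemma uses the recursive construction of [19] and a dissipation argument of the kind developed in [20]. The case $p=\infty$ is Levant's differentiator [4]. A proof is included to cover all endpoint exponents.

**Lemma 4.** Let $r<\infty$ and $\nu\ge1$, and consider

$$
\dot e_j=e_{j+1}-k_j\lceil e_0-\omega\rfloor^{\rho_{j+1}/\rho_0},\qquad 0\le j<\nu,\qquad e_\nu=-g. \tag{12}
$$

Put $\sigma=|\omega|^r+|g|^p$ if $p<\infty$. If $p=\infty$, assume $|g|\le1$ and put $\sigma=|\omega|^r$. There are gains $k_j$ and a locally Lipschitz $V\ge0$ such that $\mu:=V^{1/(1-\kappa)}\asymp\sum_{j<\nu}|e_j|^{1/\rho_j}$ and, almost everywhere along solutions,

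$$
\dot V\le-c^{-1}\mu+c\sigma. \tag{13}
$$

*Proof.* Give $e_j$ the weight $\rho_j$. First take $\omega=0$, with $g=0$ if $p<\infty$ and $g\in[-1,1]$ otherwise. For $i=\nu-1,\dots,0$, we construct a chain in $(e_i,\dots,e_{\nu-1})$ whose injection terms are multiples of $\lceil e_i\rfloor^{\rho_{j+1}/\rho_i}$. We also construct a positive definite $C^1$ function $W_i$, homogeneous of degree 3, whose largest derivative along that chain is negative away from the origin.

For $i=\nu-1$, take the gain 2 and $W_i=|e_i|^{3/\rho_i}$. Given the construction for $i+1$, put $d=\ell e_i$ and $s=\lceil d\rfloor^{\rho_{i+1}/\rho_i}$. Add the equation $\dot e_i=e_{i+1}-s$, and replace $e_{i+1}$ by $s$ in the previous injection terms. With $\gamma=(3-\rho_i)/\rho_{i+1}\ge2$, define

$$
W_i=W_{i+1}+\frac{\rho_i}{3}|d|^{3/\rho_i}-d\lceil e_{i+1}\rfloor^{\gamma}+\frac{3-\rho_i}{3}|e_{i+1}|^{3/\rho_{i+1}} .
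$$

By Young's inequality, the added expression is nonnegative and vanishes exactly when $s=e_{i+1}$. Its gradient vanishes there too. In the variables $(d,e_{i+1},\dots,e_{\nu-1})$, the largest derivative of $W_i$ is $T_1-\ell T_2$, where

$$
T_2=(\lceil s\rfloor^\gamma-\lceil e_{i+1}\rfloor^\gamma)(s-e_{i+1})\ge0 .
$$

The function $T_1$ is upper semicontinuous and independent of $\ell$, and both terms have degree $3+\kappa$. At nonzero points with $T_2=0$, the induction hypothesis gives $T_1<0$. So $T_2$ is positive on the compact part of the unit sphere where $T_1\ge0$. A large $\ell$ completes the induction.

Put $V=W_0^{(1-\kappa)/3}$. Homogeneity gives $|\partial_jV|\le c\mu^{1-\rho_{j+1}}$ away from the origin, so $V$ is locally Lipschitz. Along (12), the largest derivative of $V$ is upper semicontinuous for $e\ne0$. It has degree 1 when $\omega$ and $g$ have weights $\rho_0$ and $\rho_\nu$. It is negative on the compact set $\{\mu=1,\sigma=0\}$. Hence there is $\eta>0$ such that $\dot V\le-c^{-1}\mu$ whenever $\sigma\le\eta\mu$.

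If $\sigma>\eta\mu$, then

$$
\dot V\le c\sum_j\mu^{1-\rho_{j+1}}(\mu+\sigma)^{\rho_{j+1}}\le c\sigma .
$$

Finally, $\dot V=0$ at almost every instant at which $e=0$. These three cases give (13). ∎

**Theorem 3.** Let Assumption 1 hold and let $(p,q)\ne(1,\infty)$. For every $\varepsilon\in(0,1]$ there is an R-UIO of cost at most $c\varepsilon^\alpha$, whose order is bounded in terms of the plant dimensions alone. Its asymptotic error is at most $c\varepsilon^\alpha$ for every $x(0)$ and every admissible $(v,w)$.

*Proof.* By (5) and $\alpha\le1$, it suffices to estimate each $f_i^{(j)}$, $j<\nu_i$, with error $c\varepsilon^\alpha$. The expression for $\alpha$ is nonincreasing in the chain length. We may therefore treat one chain, drop the index $i$, and call its length $\nu$.

Write $\psi=Sy_i=\bar f+\bar w$, with $\bar f=Sf$, and put $g=\bar f^{(\nu)}$. For a constant $c_0$,

$$
\|g\|_p\le c_0,\qquad \|\bar w\|_r\le c_0\varepsilon .
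$$

By (8), fix $\lambda$ so that $\|\bar f^{(j)}-f^{(j)}\|_q\le\varepsilon$ for $j<\nu$. Let $R$ bound $\psi$, these $\bar f^{(j)}$, and their Lipschitz constants. Choose $c_0$ and $R$ twice as large as necessary, and take $\Delta\le\varepsilon/R$. It remains to estimate the derivatives of $\bar f$.

*Case 1: $r=\infty$.* Here $|s_k-\bar f(k\Delta)|\le(c_0+1)\varepsilon$. If $\nu=1$, the held sample is already an estimate with error $c\varepsilon$.

If $\nu\ge2$, use the interpolating reset law with $\delta=(c_0+3)\varepsilon$ and $n_1=\lceil1/\Delta\rceil$. Initialize it as if it had run on zero data at all negative indices. During the cell after index $k$, output $\Delta^{-j}P^{(j)}(k)$. Storing the ages of the nodes, which are at most $\nu n_1$, makes this a bounded program. Its length depends only on $\nu$.

Let $e(t)$ be the vector of errors in the derivatives of $\bar f$. We claim that, for $(2n_0+6)\Delta\le h\le1/2$,

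$$
h^{\nu-1}\int_{t-h}^t|g|\le2\varepsilon
\quad\Longrightarrow\quad
|e(t)|\le c\varepsilon h^{1-\nu}. \tag{14}
$$

Indeed, let $k$ be the last index used at time $t$, and put $\bar n=\lfloor h/\Delta\rfloor-2$. The grid points with indices $k-\bar n,\dots,k$ lie in $[t-h,t]$. Their samples are within $\delta$ of the Taylor polynomial of $\bar f$ at $k\Delta$. Apply Lemma 3, and note that $|\bar f^{(j)}(t)-\bar f^{(j)}(k\Delta)|\le2\varepsilon$.

Partition $[-1/2,\infty)$ successively into intervals $I_l$, as in adaptive approximation [23]. Each has the largest length $h_l\le1/2$ for which $h_l^{\nu-1}\int_{I_l}|g|\le\varepsilon$. If $h_l<1/2$, equality holds, and Hölder's inequality gives

$$
\varepsilon\le h_l^{\nu-1/p}\|g\|_{L_p(I_l)}. \tag{15}
$$

Thus $h_l\ge c^{-1}\varepsilon^{1/(\nu-1/p)}$ for all $l$. Reduce $\Delta$ so that this lower bound exceeds $(2n_0+6)\Delta$.

Put $m_l=\min\{h_{l-1},h_l\}$. For $t\ge0$ in $I_l$, (14) applies with $h=\max\{t-\inf I_l,\,m_l\}$. It follows that

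$$
\|e\|_\infty\le c\varepsilon^{(1-1/p)/(\nu-1/p)}. \tag{16}
$$

This settles $p=\infty$. For $p<\infty$, put $q_*=\nu p/(\nu-1)$. Integrating (14), with $\nu p>1$, and using (15) gives

$$
\int_{I_l}|e|^{q_*}\le c\varepsilon^{q_*}m_l^{1-\nu p},\qquad
h_l^{1-\nu p}\le ch_l+\varepsilon^{-p}\int_{I_l}|g|^p .
$$

The intervals that meet a unit window, together with their predecessors, lie in a window of length 3. Summation yields

$$
\|e\|_{q_*}\le c\varepsilon^{1-p/q_*}=c\varepsilon^{1/\nu}.
$$

This covers $q\le q_*$. For $q>q_*$, Hölder interpolation with (16) gives the exponent $(1-1/p+1/q)/(\nu-1/p)$, which equals $(1-a)/(\nu-a+b)$.

*Case 2: $r<\infty$.* Define $h\le1$ by $h^{\nu-a+b}=\varepsilon$, and note that $\nu-a+b=\nu(1-\kappa)$. Measure time in units of $h$ and amplitudes in units of $c_0h^{\nu-1/p}$, keeping the same symbols. On every interval of length $1/h$, the $L_p$ norm of $g$ and the $L_r$ norm of $\bar w$ are now at most 1.

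Starting from $\zeta=0$, define on the $k$th sampling cell

$$
\dot\zeta_j=\zeta_{j+1}+k_j\lceil d_k\rfloor^{\rho_{j+1}/\rho_0},\qquad \zeta_\nu=0,\qquad
d_k=s_k-\zeta_0(k\Delta)\pm h .
$$

The sign is $+$ if $s_k>\zeta_0(k\Delta)$ and $-$ otherwise, so $|d_k|\ge h$. The value $\zeta((k+1)\Delta)$ is affine in $\zeta(k\Delta)$ and in the signed powers of $d_k$. It is therefore computed by a program whose length depends only on $\nu$.

This program is bounded for small $\Delta$. Indeed, $\zeta$ itself solves (12) with $g=0$ and $\omega=d_k+\zeta_0$. As long as

$$
|\zeta_0(t)-\zeta_0(k\Delta)|\le h \tag{17}
$$

holds on each cell, $|\omega|\le R+2$. Then (13) confines $\zeta$ to a compact set that does not depend on $\Delta$. Velocities are bounded on that set, so for small $\Delta$ there is no first time at which (17) becomes an equality.

The errors $e_j=\zeta_j-\bar f^{(j)}$ solve (12) with $\omega=d_k+\zeta_0-\bar f$. For small $\Delta$, we have $|s_k-\psi(t)|\le h$ on the $k$th cell, and hence $|\omega-\bar w|\le3h$. It follows that $\int\sigma\le c$ on every interval of length $1/h\ge1$.

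By (13), there is a constant $V_1$ such that $V$ decreases by at least 1 over any unit interval on which $V\ge V_1$. Over any shorter interval, $V$ increases by at most $c$. Since $V(0)=0$, we get $V\le c$ at all times. Integrating (13) then gives $\int\mu\le c$ on every interval of length $1/h$. On such an interval, the $L_s$ norm of $e_j$ is thus at most $c$ for every $s\in[1/\rho_j,\infty]$.

Take $1/s=\min\{1/q,\rho_j\}$ and return to the original units. Then

$$
\|e_j\|_q\le ch^{\nu-j-1/p+\min\{1/q,\rho_j\}}
=ch^{\min\{\nu-j-a,\ (\nu-j)(1-\kappa)\}}\le c\varepsilon^\alpha .
$$

Holding $\zeta(k\Delta)$ during the $k$th cell adds at most $\varepsilon$ if $\Delta$ is small.

*Completion.* Run the programs of all chains with a common small $\Delta$, and apply Lemma 2. Only the coefficients of the resulting R-UIO depend on $\varepsilon$.

A nonzero $x(0)$ adds exponentially decaying terms to $w_i$ and $\xi_w$ in (5). By the choice of $c_0$ and $R$, the bounds on the noise and on $\psi$ hold after a finite time. Lemma 3 does not depend on earlier data, and the argument for $V\le c$ holds eventually from any value of $V$. This proves the bound on the asymptotic error. ∎

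The advantage of resetting can now be determined.

**Theorem 4.** Let Assumption 1 hold and let $(p,q)\ne(1,\infty)$. As $\varepsilon\to0$,

$$
J^{\rm res}(\varepsilon)\asymp J^{\rm all}(\varepsilon)\asymp\varepsilon^\alpha,\qquad
\frac{J^{\rm lin}(\varepsilon)}{J^{\rm res}(\varepsilon)}\asymp\varepsilon^{\beta-\alpha}.
$$

The ratio is unbounded if and only if

$$
r<q<p,\qquad\text{or}\qquad p<q<r\ \text{ and }\ \operatorname{rank}CD<m .
$$

*Proof.* The rates follow from Theorems 1 and 3. It remains to compare the exponents in (2).

1. If $a,b\ge0$, then $\beta=(1-a)/(\nu-a+b)\le1/\nu$, so $\alpha=\beta$.
2. If $a,b\le0$, then $\nu(1-a)\ge\nu-a+b$, so $\alpha=\beta=1/\nu$.
3. If $a<0<b$, that is, $r<q<p$, then $\beta=1/(\nu+b)$ is smaller than both terms defining $\alpha$.
4. If $b<0<a$, that is, $p<q<r$, then $\beta=(1-a)/(\nu-a)$ is smaller than the second term. It is smaller than $1/\nu$ if $\nu>1$, and equal to it if $\nu=1$. ∎

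**Remark 2.** Theorems 2–4 determine the performance limits of the class (7). The observers are tuned to $\varepsilon$ and to the norms, and their reset frequency grows as $\varepsilon\to0$. Lemma 2 relies on exact initialization and exact detection of the reset condition. Robustness to errors in implementing the observer itself is not claimed.

## 4 Example

The plant simulated in [1] has

$$
A=\begin{bmatrix}-1&1&0\\-1&0&0\\0&-1&-1\end{bmatrix},\qquad
D=\begin{bmatrix}-1\\0\\0\end{bmatrix}.
$$

If only $x_3$ is measured, then $CD=CAD=0$ and $CA^2D=-1$. The relative degree equals $n$, so Assumption 1 holds and $\nu=3$. If $x_1$ and $x_3$ are measured, as in [1], then Assumption 1 still holds and $\nu=1$. Table 1 lists the rates given by Theorems 1 and 4 for $q=2$.

**Table 1.** Optimal order of the $L_2$ error.

| Input | Noise | $x_1,x_3$: linear | $x_1,x_3$: R-UIO | $x_3$ only: linear | $x_3$ only: R-UIO |
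|---|---|---|---|---|---|
| $L_2$ | $L_2$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ |
| $L_\infty$ | $L_\infty$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/3}$ |
| $L_1$ | $L_\infty$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^{1/5}$ | $\varepsilon^{1/4}$ |
| $L_\infty$ | $L_1$ | $\varepsilon^{2/3}$ | $\varepsilon^{3/4}$ | $\varepsilon^{2/7}$ | $\varepsilon^{1/3}$ |

In the first two rows, no reset law gains more than a constant factor. The third row allows impacts in the unknown input, and resetting improves the exponent once the matching condition is lost. The fourth row allows outliers in the measurement, and resetting improves the exponent for both sensor sets.

## 5 Conclusion

Under the assumptions of Theorem 2, a linear flow with one reset matrix and one quadratic sector approaches the worst-case performance of the best causal estimator. For strongly detectable plants and $(p,q)\ne(1,\infty)$, an R-UIO of bounded order attains the optimal small-noise rate. This rate is better than that of every linear observer exactly when the error exponent $q$ lies strictly between $p$ and $r$, except for matched plants with $p<q<r$. The least order that achieves it, and designs that tolerate errors in the observer's own state, remain open.
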